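# Cost-Driven Representation Learning for Linear Quadratic Gaussian Control: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Zhang, Tedrake and Sra proved that a latent state learned by predicting cumulative costs suffices to solve finite-horizon, time-varying Linear Quadratic Gaussian (LQG) control from finitely many trajectories. We give a short proof of their theorem for the same algorithm. The main difficulty is that the latent dynamics can be identified only in some directions during the first $\ell$ steps, where $\ell$ is the controllability index. We observe that, because least squares is a projection, the rollouts of the learned model are automatically covered by the exploration distribution. One argument then certifies the controller at all time steps, with no Riccati perturbation theory. The proof also removes one of the five assumptions and the factor exponential in $\ell$ from the guarantee.

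## 1 Introduction

We consider the control of an unknown, partially observable system through a learned latent state. Such a state can be trained to reconstruct observations, to predict actions, or to predict costs. With linear dynamics, finite-sample theory exists for the first approach through Markov parameters (Oymak and Ozay, 2019), and for the second through inverse models (Mhammedi et al., 2020).

Tian et al. (2022) supplied the theory for the third, *cost-driven*, approach. Their algorithm CoReL regresses cumulative costs on the history, factors the fitted quadratic form, fits a latent model, and plans in it. Their Theorem 1 bounds the errors of the representation and of the policy. A sequel (Tian et al., 2026) treats the infinite-horizon time-invariant problem. To our knowledge, theirs is the only analysis of the finite-horizon algorithm.

That analysis uses three propositions, fifteen lemmas and four claims, together with the Riccati perturbation bounds of Mania et al. (2019). Much of it concerns the first $\ell$ steps, where the latent covariance may be singular and the learned matrices may be far from the true ones. This raises a question:

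> *Can the learned controller be certified without comparing the learned transition matrices, value matrices or closed loops with the true ones?*

We show that it can.

**Challenges & our techniques.** The first challenge is *insufficient excitation*. The fitted dynamics are accurate on the data, but planning iterates them. A least-squares fit has no larger second moment than its target. By induction, the covariance of a learned rollout is dominated by a constant times the covariance of the learned latent state under exploration. Accuracy on the data therefore transfers to rollouts, whatever the rank of that covariance.

Contraction in a data-weighted norm is a familiar idea. It is used in policy evaluation by Tsitsiklis and Van Roy (1997) and by Duan and Wang (2020), who also use it to prevent exponential error growth. A related idea gives stable subspace identification (Maciejowski, 1995). Our contribution is to notice that the model fitted by CoReL has this property, and that it replaces the whole rank-deficient analysis.

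The second challenge is *closing the loop*. We regard planning as one strongly convex quadratic program in the future inputs, which is the textbook batch form of linear quadratic control (Borrelli et al., 2017). This bounds the error of the map from history to action directly. The suboptimality is then at most a small multiple of the policy's own cost, plus a small term, and we rearrange.

The last challenge is *data reuse*, since the later regressions use features learned from the same trajectories. Every feature and target is a polynomial of degree at most two in the Gaussian variables that generate a trajectory. One concentration bound, uniform over this space, handles all three regressions.

**Implications.** The factor $c^\ell$ in the original guarantee is unnecessary. So are the singular value truncation and the assumed lower bound on the positive singular values of the early representations. We take the algorithm, the normalization and the cumulative-cost identity from Tian et al. (2022), but invoke none of their results. Apart from elementary facts, we use only classical LQG theory and Gaussian hypercontractivity, both stated below.

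**Notation.** We write $|v|$ for the Euclidean norm and $|v|_Q^2=v^\top Qv$ for symmetric $Q$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\sigma_r$ is the $r$th largest singular value. For a random scalar or vector, $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. Semicolons stack vertically, and $v_{i:j}=[v_i;\dots;v_j]$.

A constant is *dimension-free* if it depends only on $\alpha,\rho,\mu,\sigma_u$ and the bounds in Assumption 4 below. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide only such constants.

## 2 Problem setup

The system is
$$x_{t+1}=A_tx_t+B_tu_t+w_t\quad(0\le t<T),\qquad y_t=C_tx_t+v_t\quad(0\le t\le T).\tag{2.1}$$
The state, observation and input have dimensions $d_x,d_y,d_u$, and we put $d=d_x+d_y+d_u$. The vectors $x_0,w_t,v_t$ are independent centered Gaussians. The costs are $c_t=|x_t|_{Q_t}^2+|u_t|_{R_t}^2$, with the input term absent at $t=T$. Here $Q_t\succeq0$, and the matrices $R_t\succ0$ are known.

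A policy $\pi$ chooses $u_t$ from the history $h_t=[y_{0:t};u_{0:t-1}]$ and has cost $J(\pi)=\mathbb E^\pi\sum_{t=0}^Tc_t$. It is *linear* if $u_t=F_th_t$ for fixed matrices $F_t$. By *exploration* we mean independent inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$, with a constant $\sigma_u>0$. Expectations, covariances and $\|\cdot\|$ refer to exploration unless a policy is indicated.

Let $\Phi_{s,t}=A_{s-1}\cdots A_t$ and $\Phi_{t,t}=I$. Fix integers $1\le\ell\le T$ and $m\ge1$. Put $k_t=1$ for $t<\ell$, and $k_t=\min(m,T-t+1)$ for $t\ge\ell$. The following are Assumptions 1–4 of Tian et al. (2022).

**Assumption 1 (Stability).** For some $\alpha>0$ and $\rho\in(0,1)$, we have $\|\Phi_{s,t}\|_2\le\alpha\rho^{s-t}$ whenever $s>t$.

**Assumption 2 (Controllability).** For some $\nu>0$ and all $\ell\le t\le T$,
$$\sum_{s=t-\ell}^{t-1}\Phi_{t,s+1}B_sB_s^\top\Phi_{t,s+1}^\top\succeq\nu^2I.$$

**Assumption 3 (Cost observability).** For some $\mu>0$ and all $t$,
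$$W_t:=\sum_{s=t}^{t+k_t-1}\Phi_{s,t}^\top Q_s\Phi_{s,t}\succeq\mu^2I.$$

**Assumption 4 (Regularity).** The smallest eigenvalues of $R_t$ and $\operatorname{Cov}(v_t)$ are $\Omega(1)$. The operator norms of $A_t,B_t,C_t,Q_t,R_t$, of the covariances of $x_0,w_t,v_t$, and of the matrices $M_t$ in §2.1 are $O(1)$.

We may take $\nu\le1$ and $m\le T+1$. Their fifth assumption, which we do not need, is that the positive singular values of $M_t$ are at least some $\beta>0$ for $t<\ell$.

Stability implies that every sequence with $a_{s+1}=A_sa_s+b_s$ for $t\le s<T$ satisfies
$$|a_{t:T}|^2\le O(1)\Big(|a_t|^2+\sum_{s=t}^{T-1}|b_s|^2\Big).\tag{2.2}$$
Indeed, $a_{t:T}$ is the image of $[a_t;b_{t:T-1}]$ under the block triangular matrix $(\Phi_{s,r})_{t\le r\le s\le T}$. Summing over block diagonals bounds its norm by $1+\alpha\rho/(1-\rho)$.

### 2.1 Latent model

We recall two classical facts (Åström, 1970; Bertsekas, 2012).

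*Filtering.* There are matrices $M_t$ such that $z_t:=M_th_t=\mathbb E[x_t\mid h_t]$, under exploration and under every linear policy. The error $x_t-z_t$ is centered and independent of $h_t$, and its law does not depend on the policy.

*Control.* Put $P_T=Q_T$ and
$$\Psi_t=R_t+B_t^\top P_{t+1}B_t,\quad K_t=-\Psi_t^{-1}B_t^\top P_{t+1}A_t,\quad P_t=Q_t+A_t^\top P_{t+1}A_t-K_t^\top\Psi_tK_t.\tag{2.3}$$
The optimal policy $\pi^*$ is $u_t=K_tM_th_t$. Completing the square gives
$$|x|_{Q_t}^2+|u|_{R_t}^2+|A_tx+B_tu|_{P_{t+1}}^2=|x|_{P_t}^2+|u-K_tx|_{\Psi_t}^2.\tag{2.4}$$
Hence the noiseless problem started from $x$ at time $t$ has optimal value $|x|^2_{P_t}$ and first optimal input $K_tx$. This holds for arbitrary dynamics, provided $Q_t\succeq0$ and $R_t\succ0$.

**Proposition 1.**

(a) *Under exploration, $\Omega(1)I\preceq\operatorname{Cov}(\xi)\preceq O(1)I$ for every subvector $\xi$ of $h_T$. Also, $\|z_t\|\le\|x_t\|=O(\sqrt d)$.*

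(b) *For $t\ge\ell$, we have $\sigma_{d_x}(M_t)=\Omega(\nu)$.*

(c) *Every linear policy satisfies $\mathbb E^\pi|h_T|^2=O(Td+J(\pi))$. Also, $J(\pi^*)=O(Td)$ and $\|\Psi_t\|_2=O(1)$.*

*Proof.* Let $u=u_{0:T-1}$, and let $x^0,y^0$ be the stacked states and observations under zero input. By linearity and (2.2),
$$x_{0:T}=x^0+G'u,\qquad h_T=\begin{bmatrix}I&G\\0&I\end{bmatrix}\begin{bmatrix}y^0\\u\end{bmatrix},$$
where $G$, $G'$, $\operatorname{Cov}(x^0)$ and $\operatorname{Cov}(y^0)$ have norm $O(1)$. The triangular matrix and its inverse therefore have norm $O(1)$. Moreover, $\operatorname{Cov}(y^0)\succeq\operatorname{Cov}(v_{0:T})\succeq\Omega(1)I$. Under exploration $u$ is independent of $(x^0,y^0)$, and (a) follows.

For (b), the tower property gives $\mathbb E[z_t\mid u_{t-\ell:t-1}]=\sum_{s=t-\ell}^{t-1}\Phi_{t,s+1}B_su_s$. Taking a conditional expectation decreases covariance, so
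$$\sigma_u^2\nu^2I\preceq\operatorname{Cov}(z_t)\preceq O(1)M_tM_t^\top.$$

For (c), use the formula for $h_T$ together with $\mathbb E^\pi|u|^2=O(J(\pi))$. Comparison with zero input gives $J(\pi^*)=O(Td)$ and, by (2.2), $\|P_t\|_2=O(1)$. Hence $\|\Psi_t\|_2=O(1)$. ∎

## 3 Methodology: Cost-driven state representation learning

The algorithm is unchanged from Tian et al. (2022, Algorithms 1–3). Its regression target is the observable quantity
$$Y_t:=\sum_{s=t}^{t+k_t-1}\big(c_s-|u_s|_{R_s}^2\big)=\sum_{s=t}^{t+k_t-1}|x_s|_{Q_s}^2.$$

**Algorithm (CoReL).** The inputs are a sample size $n$ and a threshold $\theta\ge0$.

1. Collect $n$ independent exploration trajectories. Let $\mathbb E_n$ denote the average over them.
2. For each $t$, choose a symmetric $\hat N_t$ and a scalar that minimize
$$\mathbb E_n\big(|h_t|_N^2+b-Y_t\big)^2.\tag{3.1}$$
3. Choose $\tilde M_t$ to minimize $\|M^\top M-\hat N_t\|_F$ over matrices with $d_x$ rows. For $t<\ell$, obtain $\hat M_t$ by zeroing the singular values of $\tilde M_t$ below $\theta$. For $t\ge\ell$, put $\hat M_t=\tilde M_t$. Define $\hat z_t=\hat M_th_t$.
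4. For $t<T$, choose $\hat\Theta_t=[\hat A_t,\hat B_t]$ as the least-norm minimizer of
$$\mathbb E_n\big|\Theta[\hat z_t;u_t]-\hat z_{t+1}\big|^2.\tag{3.2}$$
5. For $t<\ell$ and $t=T$, put $\hat Q_t=I$. Otherwise, choose a symmetric $\tilde Q_t$ and a scalar that minimize
$$\mathbb E_n\big(|\hat z_t|_Q^2+b-(c_t-|u_t|_{R_t}^2)\big)^2,\tag{3.3}$$
and obtain $\hat Q_t$ by zeroing the negative eigenvalues of $\tilde Q_t$.
6. Compute $\hat K_t$ from $(\hat A_t,\hat B_t,\hat Q_t,R_t)_t$ by (2.3). Return the policy $\hat\pi$ given by $u_t=\hat K_t\hat M_th_t$.

We write $\Theta_t=[A_t,B_t]$ for the true dynamics.

**The normalized parameterization.** Replace $x_t$ by $W_t^{1/2}x_t$. This leaves observations, inputs and costs unchanged. It sends $\Phi_{s,t}$ to $W_s^{1/2}\Phi_{s,t}W_t^{-1/2}$, $Q_t$ to $W_t^{-1/2}Q_tW_t^{-1/2}$, and $M_t$ to $W_t^{1/2}M_t$. Since $\mu^2I\preceq W_t\preceq O(1)I$, the assumptions persist up to dimension-free factors.

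As in the original paper, we work in these coordinates. Thus $W_t=I$ for all $t$, and in particular $Q_t=I$ for $t<\ell$ and $t=T$. Any further orthogonal change of coordinates preserves these properties.

## 4 Theoretical guarantees and proofs

For $p\in(0,1)$, put $L=2+\log(1/p)$ and
$$\delta_1=\theta+\ell d^{3/2}L\,n^{-1/4},\qquad\delta_2=\nu^{-1}mT^2d^3L^2\,n^{-1/2},\qquad\eta=\sqrt d\,\delta_1+d\nu^{-2}\delta_2.$$

**Theorem 1.** *Under Assumptions 1–4, there is a dimension-free $c_0\in(0,1]$ with the following property. Run CoReL with any $\theta\ge0$ and $n\ge600^2\,T^6d^4L^4$. Then, with probability at least $1-p$, both statements below hold.*

(i) *There are orthogonal matrices $S_t$ such that $\|\hat M_t-S_tM_t\|_2$ is $O(\delta_1)$ for $t<\ell$ and $O(\delta_2)$ for $\ell\le t\le T$.*

(ii) *If $\eta\le c_0/T$, then $J(\hat\pi)-J(\pi^*)=O(T^3d\,\eta^2)$.*

This contains Theorem 1 of Tian et al. (2022). Their threshold is $\theta=\mathrm{poly}(\ell,d,\log(\ell/p))\,n^{-1/4}$. Thus $\delta_1=qn^{-1/4}$ with $q=\mathrm{poly}(\ell,d,\log(\ell/p))$, and (i) is their guarantee for the representation. Their guarantee for the policy is
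$$J(\hat\pi)-J(\pi^*)\le\mathrm{poly}(\beta^{-1},\ell,d,\log(\ell/p))\,c^\ell n^{-1/4}+\mathrm{poly}(\nu^{-1},m,T,d,\log(nT/p))\,n^{-1},\tag{4.1}$$
with $c>1$, for polynomially large $n$.

To recover it, let $n$ exceed a large dimension-free multiple of
$$T^{12}+T^4d^2q^4+\nu^{-6}m^2T^6d^8L^4.$$
This is bounded by a polynomial in $T,d,\log(1/p)$. Its coefficients depend on $\nu$, as they do in the original theorem, whose proof requires the same factor $\nu^{-6}m^2T^6$ in the sample size. Both conditions of Theorem 1 now hold, and $T^3n^{-1/2}\le n^{-1/4}$. Hence
$$J(\hat\pi)-J(\pi^*)=O\big(d^2q^2\,n^{-1/4}+\nu^{-6}m^2T^7d^9L^4\,n^{-1}\big).$$
This is (4.1) without $\beta^{-1}$ and $c^\ell$. The original statement leaves the degrees of its polynomials unspecified. We have not optimized ours, and some of our powers of $d$ and $L$ exceed those displayed in the original proof.

We first identify the regression functions, then prove the regression, factorization and control lemmas, and finally assemble the theorem.

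### 4.1 Proposition on multi-step cumulative costs

The next proposition is the part of Propositions 1 and 3 of Tian et al. (2022) that we need.

**Proposition 2.** *Under exploration, there are constants $b_t,b_t'$ such that*
$$\mathbb E[Y_t\mid h_t]=|M_th_t|^2+b_t,\qquad\mathbb E\big[|x_t|_{Q_t}^2\mid h_t\big]=|z_t|_{Q_t}^2+b_t',\qquad\mathbb E[z_{t+1}\mid h_t,u_t]=\Theta_t[z_t;u_t].$$

*Proof.* For $s\ge t$, the vector
$$x_s-\Phi_{s,t}z_t=\Phi_{s,t}(x_t-z_t)+\sum_{r=t}^{s-1}\Phi_{s,r+1}(B_ru_r+w_r)$$
is centered and independent of $h_t$. So $\mathbb E[|x_s|_{Q_s}^2\mid h_t]$ equals $|\Phi_{s,t}z_t|_{Q_s}^2$ plus a constant. Summing over $s$ and using $W_t=I$ gives the first identity, and $s=t$ gives the second. The third follows from $\mathbb E[z_{t+1}\mid h_t,u_t]=\mathbb E[x_{t+1}\mid h_t,u_t]$. ∎

### 4.2 Regression bound

We use Gaussian hypercontractivity in the following form (Janson, 1997, Chapter 5). If $F$ is a polynomial of degree at most $j$ in independent standard Gaussians, then $\|F\|_{L^r}\le(r-1)^{j/2}\|F\|_{L^2}$ for all $r\ge2$.

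Let $g$ be a standard Gaussian vector of dimension at most $D$, and let $\mathcal P$ be the space of polynomials in $g$ of degree at most two. Let $\mathbb E_n$ average over $n$ independent copies of $g$.

**Lemma 1 (Uniform concentration).** *Let $r\ge2$ and $\varepsilon=75D^2r^2n^{-1/2}$. With probability at least $1-e^{-r}$,*
$$\big|\mathbb E_n[ff']-\mathbb E[ff']\big|\le\varepsilon\|f\|\|f'\|\qquad\text{for all }f,f'\in\mathcal P.\tag{4.2}$$

*Proof.* Take an orthonormal basis $\phi_1,\dots,\phi_k$ of $\mathcal P$, where $k\le\binom{D+2}{2}\le3D^2$. Put $X_{ij}=(\mathbb E_n-\mathbb E)[\phi_i\phi_j]$. It suffices to show $\|X\|_F\le\varepsilon$.

Hypercontractivity gives $\|\phi_i\|_{L^4}\le3$, so $\|X_{ij}\|_{L^2}\le9n^{-1/2}$. Each $X_{ij}$ has degree at most four in the sample, so $\|X_{ij}\|_{L^r}\le9r^2n^{-1/2}$. By the triangle inequality in $L^{r/2}$, the $L^r$ norm of $\|X\|_F$ is at most $9kr^2n^{-1/2}\le\varepsilon/e$. Now apply Markov's inequality. ∎

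The next lemma is deterministic once (4.2) holds. It therefore applies to features and targets whose coefficients were computed from the sample. In population quantities those coefficients are held fixed, and the expectation is over a fresh copy of $g$.

**Lemma 2 (Least squares).** *Suppose (4.2) holds with $\varepsilon\le1/2$. Let $V\subseteq\mathcal P$ be a subspace consisting of functions of a random vector $\xi$. Suppose $Y$ and $\bar Y=\mathbb E[Y\mid\xi]$ lie in $\mathcal P$. If $\hat f$ minimizes $\mathbb E_n(Y-f)^2$ over $V$, then*
$$\|\hat f-f\|\le3\|\bar Y-f\|+2\varepsilon\|Y\|\qquad\text{for every }f\in V,\tag{4.3}$$
$$\|\hat f\|^2\le(1+4\varepsilon)\|Y\|^2.\tag{4.4}$$

*Proof.* Put $\Delta=\hat f-f\in V$. Then $\mathbb E[\Delta(Y-\bar Y)]=0$, and $\|Y-\bar Y\|\le\|Y\|$. The normal equations and (4.2) give
$$\tfrac12\|\Delta\|^2\le\mathbb E_n\Delta^2=\mathbb E_n[\Delta(\bar Y-f)]+\mathbb E_n[\Delta(Y-\bar Y)]\le\|\Delta\|\big(\tfrac32\|\bar Y-f\|+\varepsilon\|Y\|\big),$$
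which is (4.3). Since $\hat f$ is an empirical orthogonal projection of $Y$,
$$(1-\varepsilon)\|\hat f\|^2\le\mathbb E_n\hat f^2\le\mathbb E_nY^2\le(1+\varepsilon)\|Y\|^2.$$
This gives (4.4). ∎

We also need two elementary Gaussian bounds. For centered Gaussian vectors $\xi,\xi'$, a symmetric matrix $N$ and a scalar $b$,
$$\|\xi^\top N\xi+b\|\ge\lambda_{\min}(\operatorname{Cov}\xi)\,\|N\|_F,\qquad\|\xi^\top\xi'\|\le\sqrt3\,\|\xi\|\|\xi'\|.\tag{4.5}$$
The first follows from $\operatorname{Var}(\xi^\top N\xi)=2\|\Sigma^{1/2}N\Sigma^{1/2}\|_F^2$, where $\Sigma=\operatorname{Cov}\xi$. The second follows from Cauchy–Schwarz and $\mathbb E|\xi|^4\le3\|\xi\|^4$.

### 4.3 Matrix factorization bound

Up to a constant, the following bound is due to Ge et al. (2017, Lemma 6). Its full-rank part appears in Tu et al. (2016, Lemma 5.4). We include a proof.

**Lemma 3.** *Let $M,\tilde M$ be matrices of the same size with $r$ rows, and put $E=\tilde M^\top\tilde M-M^\top M$. There is an orthogonal $S$ such that $\Delta=\tilde M-SM$ satisfies*
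$$\|\Delta\|_2^2\le\sqrt2\,\|E\|_F,\qquad\sigma_r(M)\|\Delta\|_2\le\sqrt2\,\|E\|_F.$$

*Proof.* By polar decomposition, choose $S$ so that $X=\tilde M(SM)^\top$ is symmetric positive semidefinite. Put $\Gamma=\tilde M+SM$. Then $2E=\Delta^\top\Gamma+\Gamma^\top\Delta$, and $\Gamma\Delta^\top$ is symmetric. Therefore
$$2\|E\|_F^2=\|\Gamma^\top\Delta\|_F^2+\operatorname{tr}\big((\Gamma\Delta^\top)^2\big)\ge\operatorname{tr}(\Delta^\top\Gamma\Gamma^\top\Delta).$$
Both bounds follow, because
$$\Gamma\Gamma^\top=\Delta\Delta^\top+4X=\tilde M\tilde M^\top+2X+SMM^\top S^\top$$
dominates both $\Delta\Delta^\top$ and $\sigma_r(M)^2I$. ∎

### 4.4 Certainty equivalent linear quadratic control

The next lemma is the core of the proof. It assumes no bound on $\hat A_t$ or $\hat K_t$, and no lower bound on any latent covariance.

**Lemma 4 (Planning in a fitted model).** *Let $\hat M_t$, $\hat\Theta_t$ and $\hat Q_t\succeq0$ be fixed matrices. Put $\hat z_t=\hat M_th_t$, and let $\hat K_t$ be the gains computed from this model. Suppose that, for some $\kappa\le T^{-1/2}$ and all applicable $t$,*
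$$\|\hat z_t-z_t\|\le\kappa,\qquad\big\|(\hat\Theta_t-\Theta_t)[\hat z_t;u_t]\big\|\le\kappa,\qquad\|\hat Q_t-Q_t\|_2\le\kappa,\tag{4.6}$$
$$\operatorname{Cov}\big(\hat\Theta_t[\hat z_t;u_t]\big)\preceq(1+2/T)\operatorname{Cov}(\hat z_{t+1}).\tag{4.7}$$
*Then $\|\hat K_t\hat M_t-K_tM_t\|_2=O(\sqrt T\kappa)$ for all $t<T$.*

*Proof.* Fix $t$. Roll out both models without noise, using the exploration inputs:
$$\zeta_t=z_t,\quad\zeta_{s+1}=\Theta_s[\zeta_s;u_s],\qquad\hat\zeta_t=\hat z_t,\quad\hat\zeta_{s+1}=\hat\Theta_s[\hat\zeta_s;u_s].$$

*Exploration covers the learned rollout.* We claim that, for $t\le s<T$,
$$\operatorname{Cov}([\hat\zeta_s;u_s])\preceq(1+2/T)^{s-t}\operatorname{Cov}([\hat z_s;u_s]).\tag{4.8}$$
Equality holds at $s=t$. Given (4.8) at $s$, multiply by $\hat\Theta_s$ on the left and $\hat\Theta_s^\top$ on the right. By (4.7),
$$\operatorname{Cov}(\hat\zeta_{s+1})\preceq(1+2/T)^{s+1-t}\operatorname{Cov}(\hat z_{s+1}).$$
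Appending $u_{s+1}$, which is independent of both vectors, completes the induction.

*The rollouts are close.* Put $\omega_s=(\hat\Theta_s-\Theta_s)[\hat\zeta_s;u_s]$. Since $(1+2/T)^T\le e^2$, (4.6) and (4.8) give $\|\omega_s\|\le e\kappa$. The difference of the rollouts evolves under the true, stable dynamics:
$$\hat\zeta_{s+1}-\zeta_{s+1}=A_s(\hat\zeta_s-\zeta_s)+\omega_s.$$
By (2.2), $\|\hat\zeta_{t:T}-\zeta_{t:T}\|=O(\sqrt T\kappa)$.

Both rollouts are linear in $\xi=[h_t;u_{t:T-1}]$, so we may write $\zeta_{t:T}=Z\xi$ and $\hat\zeta_{t:T}=\hat Z\xi$. By (2.2), $\|Z\|_2=O(1)$. Proposition 1(a) gives $\operatorname{Cov}(\xi)\succeq\Omega(1)I$, and hence $\|\hat Z-Z\|_2=O(\sqrt T\kappa)$.

*The plans are close.* The noiseless cost from time $t$ is the quadratic form in $\xi$ with matrix
$$H=Z^\top\operatorname{diag}(Q_t,\dots,Q_T)Z+\operatorname{diag}(0,R_t,\dots,R_{T-1}).$$
Define $\hat H$ in the same way from $\hat Z$ and the $\hat Q_s$. Then $\|H\|_2=O(1)$ and $\|\hat H-H\|_2=O(\sqrt T\kappa)$.

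Partition both matrices into history and input blocks. We have $H_{uu},\hat H_{uu}\succeq\Omega(1)I$, so the optimal input sequences are $Uh_t$ and $\hat Uh_t$, where
$$U=-H_{uu}^{-1}H_{uh},\qquad\hat U=-\hat H_{uu}^{-1}\hat H_{uh}.$$
Here $\|U\|_2=O(1)$, and
$$\hat U-U=-\hat H_{uu}^{-1}\big[(\hat H_{uh}-H_{uh})+(\hat H_{uu}-H_{uu})U\big]$$
has norm $O(\sqrt T\kappa)$. By (2.4), the first block rows of $U$ and $\hat U$ are $K_tM_t$ and $\hat K_t\hat M_t$. ∎

The last lemma turns this into a bound on the cost, using the classical completion-of-squares formula.

**Lemma 5 (Closing the loop).** *There is a dimension-free $c_1>0$ with the following property. If a linear policy $u_t=F_th_t$ satisfies $\|F_t-K_tM_t\|_2\le\tau$ for all $t$, and $T\tau^2\le c_1$, then $J(\pi)-J(\pi^*)=O(T^2d\,\tau^2)$.*

*Proof.* Taking expectations in (2.4) and summing gives
$$J(\pi)=\mathbb E|x_0|_{P_0}^2+\sum_{t<T}\mathbb E|w_t|_{P_{t+1}}^2+\sum_{t<T}\mathbb E^\pi|u_t-K_tx_t|_{\Psi_t}^2.$$
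Write $u_t-K_tx_t=(F_t-K_tM_t)h_t-K_t(x_t-z_t)$. The second term is centered and independent of the first, and its law does not depend on $\pi$. By Proposition 1(c), the gap $\gamma=J(\pi)-J(\pi^*)$ therefore satisfies
$$\gamma=\sum_{t<T}\mathbb E^\pi\big|(F_t-K_tM_t)h_t\big|_{\Psi_t}^2\le O(T\tau^2)\,\mathbb E^\pi|h_T|^2\le CT\tau^2(Td+\gamma)$$
for a dimension-free $C$. The gap is finite, since the policy is linear and the horizon is finite. Take $c_1=1/(2C)$ and rearrange. ∎

### 4.5 Proof of Theorem 1

The states, observations and inputs of an exploration trajectory are linear in a standard Gaussian vector $g$ of dimension at most $(T+1)d$. The variables $(x_t,h_t)_{t<\ell}$ involve at most $\ell d$ of its coordinates. Apply Lemma 1 with $r=L$, once to $g$ and once to these coordinates. With probability at least $1-2e^{-L}\ge1-p$, (4.2) holds for the two polynomial spaces, with respective constants
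$$\varepsilon\le300\,T^2d^2L^2n^{-1/2}\le\frac1{2T},\qquad\varepsilon_1=75\,\ell^2d^2L^2n^{-1/2}\le\varepsilon.$$
Fix a sample in this event. The rest of the proof is deterministic.

**Recovery of the state representation function.** Apply (4.3) to regression (3.1), with $\xi=h_t$ and $V=\{|h_t|_N^2+b\}$. By Proposition 2 we may take $f=\bar Y$. By (4.5) and Proposition 1(a), $\|Y_t\|=O(k_td)$, and so
$$\|\hat N_t-M_t^\top M_t\|_F=\begin{cases}O(d\varepsilon_1),&t<\ell,\\O(md\varepsilon),&t\ge\ell.\end{cases}$$
Since $M_t$ is a competitor in the definition of $\tilde M_t$,
$$\|\tilde M_t^\top\tilde M_t-M_t^\top M_t\|_F\le2\|\hat N_t-M_t^\top M_t\|_F.\tag{4.9}$$

For $t<\ell$, truncation moves $\tilde M_t$ by at most $\theta$ in operator norm. The first bound of Lemma 3 gives
$$\|\hat M_t-S_tM_t\|_2\le\theta+O(\sqrt{d\varepsilon_1})=O(\delta_1).$$
For $t\ge\ell$, the second bound and Proposition 1(b) give
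$$\|\hat M_t-S_tM_t\|_2=O(md\varepsilon/\nu)=O(\delta_2).$$
This proves (i).

Now assume $\eta\le c_0/T$. Replace $x_t$ by $S_tx_t$, which changes neither the data nor the two policies, so that $S_t=I$. By (i) and Proposition 1(a),
$$\|\hat z_t-z_t\|=O\big(\sqrt d\,\|\hat M_t-M_t\|_2\big)=O(\eta),\qquad\|\hat z_t\|=O(\sqrt d).\tag{4.10}$$

**Identification of the latent model.** Let $V$ be the space of linear functions of $[\hat z_t;u_t]$. By the normal equations of (3.2), for every vector $a$ the function $a^\top\hat\Theta_t[\hat z_t;u_t]$ is the least-squares fit in $V$ to $Y=a^\top\hat z_{t+1}$. Since $4\varepsilon\le2/T$, applying (4.4) for every $a$ gives (4.7).

Next take $\xi=[h_t;u_t]$ and $f=a^\top\Theta_t[\hat z_t;u_t]$. The conditional mean $\bar Y$ is linear in $\xi$, and Proposition 2 gives
$$\bar Y-f=a^\top\big(\mathbb E[\hat z_{t+1}-z_{t+1}\mid\xi]+A_t(z_t-\hat z_t)\big).$$
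Apply (4.3) to each coordinate vector $a$ and sum the squares. By (4.10) and $\sqrt d\,\varepsilon=O(\eta)$,
$$\big\|(\hat\Theta_t-\Theta_t)[\hat z_t;u_t]\big\|=O\big(\|\hat z_{t+1}-z_{t+1}\|+\|\hat z_t-z_t\|+\varepsilon\|\hat z_{t+1}\|\big)=O(\eta).$$

It remains to treat the cost matrices. For $t<\ell$ and $t=T$, we have $\hat Q_t=I=Q_t$. For the other $t$, apply (4.3) to regression (3.3), with $\xi=h_t$, $Y=|x_t|_{Q_t}^2$ and $f=|\hat z_t|_{Q_t}^2+b_t'$. Proposition 2, (4.5) and (4.10) give
$$\|\bar Y-f\|=\big\|(z_t-\hat z_t)^\top Q_t(z_t+\hat z_t)\big\|=O(d\delta_2),\qquad\varepsilon\|Y\|=O(d\varepsilon)=O(d\delta_2).$$
Since $\delta_2\le c_0\nu$, taking $c_0$ small ensures $\sigma_{d_x}(\hat M_t)\ge\sigma_{d_x}(M_t)-O(\delta_2)=\Omega(\nu)$. Thus $\operatorname{Cov}(\hat z_t)\succeq\Omega(\nu^2)I$, and (4.5) yields
$$\|\hat Q_t-Q_t\|_F\le\|\tilde Q_t-Q_t\|_F=O(\nu^{-2}d\delta_2)=O(\eta).$$
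The first inequality holds because $\hat Q_t$ is the Frobenius projection of $\tilde Q_t$ onto the positive semidefinite cone, which contains $Q_t$.

**Certainty equivalent control.** We have verified (4.7), and (4.6) with $\kappa=O(\eta)$. For $c_0$ small, Lemma 4 applies and gives
$$\tau:=\max_{t<T}\|\hat K_t\hat M_t-K_tM_t\|_2=O(\sqrt T\eta).$$
Then $T\tau^2=O(c_0^2)\le c_1$, and Lemma 5 gives $J(\hat\pi)-J(\pi^*)=O(T^3d\,\eta^2)$. This proves (ii). ∎

## 5 Concluding remarks

The guarantee for CoReL follows from two properties of least squares: the fit is accurate on the exploration distribution, and it barely increases covariance. The second property makes the first sufficient for planning. Step $\ell$ still separates the two rates for the representation, but it plays no role in the control argument.

If the fifth assumption is kept, the same proof gives the rate $n^{-1}$ for the entire gap. Take $\theta=C\ell d^{3/2}Ln^{-1/4}$, with a dimension-free $C$ so large that the left side of (4.9) is below $\theta^2$ for $t<\ell$. Weyl's inequality gives $\operatorname{rank}\hat M_t\le r:=\operatorname{rank}M_t$, and
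$$\|\hat M_t^\top\hat M_t-M_t^\top M_t\|_F\le(1+\sqrt d)\theta^2.$$
If $r=0$, both matrices vanish. Otherwise, rotate each so that its rows after the first $r$ vanish, and apply the second bound of Lemma 3 to the first $r$ rows. This replaces $\delta_1$ by $\beta^{-1}\sqrt d\,\theta^2$ in (i), and hence in (ii). Once the resulting $\eta$ is at most $c_0/T$, we obtain
$$J(\hat\pi)-J(\pi^*)=O\big((\beta^{-2}\ell^4T^3+\nu^{-6}m^2T^7)\,d^9L^4\,n^{-1}\big).$$

Lemma 1 relies on independent trajectories. We have not examined whether the approach also shortens the single-trajectory analysis of Tian et al. (2026).
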